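# Converse Theorems and Obstructions for Scheduled Control Lyapunov-Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a smooth $d$-parameter family of compact safe sets, each admitting a smooth exponentially stabilizing feedback that points strictly into it. Each set is then certified exactly by a control Lyapunov-barrier function (CLBF). We ask whether the certificates can be chosen continuously in the parameters. For every smooth control-affine plant with controllable linearization, $n$ states and $m$ independent inputs, this can fail when $2\le m<n$ and when $m=1$, $n\ge4$. Some families of smooth balls then need $d+1$ continuous pieces, the most any family needs, and the safe stabilizers of a single ball can form arbitrarily many components. Conversely, one scheduled CLBF always exists for fully actuated plants and for controllable linear plants of order two. It also exists for controllable single-input linear plants of order three if the barrier has backstepping form. For controllable linear plants and backstepping barriers, the classification is therefore complete. A periodic clock removes the obstruction for every plant, which gives a converse theorem for slowly varying safety constraints.

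## I. Introduction

Safety constraints often move with the load, the environment or a parameter estimate. The usual response is gain scheduling [1]: solve the problem for each frozen parameter and join the solutions continuously. For stabilizable linear systems without constraints this always works, because the stabilizing Riccati solution depends smoothly on the data [2].

For a single safe set the theory is well developed. Control Lyapunov functions (CLFs) [3] and control barrier functions (CBFs) [4] can be merged into a CLBF [5], and converse results appear in [6], [7]. Quartz, Fitzsimmons and Liu [8] proved that a strictly compatible CLF-CBF pair yields a CLBF whose unit sublevel set is exactly the safe set. They name time-varying constraints as an open direction. The later constructions [9]–[11] also treat one fixed set.

This paper asks whether the converse theorem holds for families: if every frozen problem has an exact certificate, is there a continuous family of certificates? The answer depends on the numbers of states and inputs. For a controllable linear plant and $d$ parameters, the worst-case number of continuous pieces is as follows.

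| Plant | Pieces needed |
|---|---|
| $m=n$, or $n=2$ | $1$ |
| $n=3$, $m=1$ | $1$ for backstepping barriers; open for other barriers |
| $2\le m<n$, or $m=1$ and $n\ge4$ | $d+1$, already for backstepping barriers |

The answer is not monotone in the actuation. With three states and backstepping barriers, scheduling always works with one or three inputs and can fail with two. The last row holds for all nonlinear plants with controllable linearization, with general barriers. The obstruction is a forced equilibrium or periodic orbit. It survives any controller memory confined to a ball, but a periodic clock removes it.

The closest negative examples are the selection obstruction of Sontag and Sussmann [12] and the local and global controllers of Prieur and Praly [13] that cannot be joined. Both use specially chosen nonlinear plants. Here the plant is given, and the safe set alone creates the obstruction. Our multi-input construction transfers their mechanism to the safe set, while the single-input one uses periodic orbits. Brockett-type conditions for safety [14], [15] cannot detect the failure on any frozen set, since each frozen problem is solvable. The closest positive result is Kvalheim's description of the space of asymptotically stable vector fields by embedded discs [16], which is related to our fully actuated case.

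## II. Preliminaries

Consider
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\tag{1}$$
where $f,g$ are smooth ($C^\infty$) and $f(0)=0$. Let $\Theta=[-1,1]^d$, let $h:\Theta\times\mathbb R^n\to\mathbb R$ be smooth, and put
$$\mathcal C_\theta=\{x:h(\theta,x)\ge0\}.$$
We always assume that $h(\theta,0)>0$ and that $\{(\theta,x):h\ge0\}$ is compact. Unless stated otherwise, gradients are taken in the state and time derivatives are taken with $\theta$ frozen.

**Definition 1 (CLBF [8]).** A positive definite $C^1$ function $W$ on an open set $\mathcal D\supset\mathcal C_\theta$ is a CLBF for $\mathcal C_\theta$ if

1. $\inf_u\nabla W\cdot(f+gu)<0$ on $\mathcal D\setminus\{0\}$;
2. $\{W\le1\}=\mathcal C_\theta$;
3. $\{W=1\}=\partial\mathcal C_\theta$.

A *scheduled CLBF* on $P\subset\Theta$ is a $C^1$ function $W(\theta,x)$ such that $W(\theta,\cdot)$ is a CLBF for $\mathcal C_\theta$ for every $\theta\in P$.

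**Definition 2 (Safe stabilizer).** A smooth feedback $\kappa$ with $\kappa(0)=0$ is a safe stabilizer of $\mathcal C_\theta$ if $\dot h>0$ wherever $h(\theta,x)=0$, the closed-loop linearization is Hurwitz, and all solutions starting in $\mathcal C_\theta$ tend to $0$. A *scheduled safe stabilizer* is a smooth family $\kappa(\theta,x)$ of these.

**Assumption 1 (Frozen solvability).** Every $\mathcal C_\theta$ has a safe stabilizer.

**Remark 1.** Assumption 1 holds if each frozen problem satisfies Assumptions 1 and 2 of [8]; use smooth partitions of unity in the proof of Proposition 1(a) there. A safe stabilizer for one parameter also works for all nearby parameters. By compactness, a scheduled safe stabilizer on a closed box gives constants $M\ge1$, $\lambda>0$ such that solutions starting in $\mathcal C_\theta$ satisfy
$$|x(t)|\le Me^{-\lambda(t-t_0)}|x(t_0)|,\qquad t\ge t_0.\tag{2}$$

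A controllable linear plant with $m$ independent inputs becomes, after linear changes of state and input,
$$\dot y=Sy+Dz,\qquad\dot z=u,\qquad y\in\mathbb R^{n-m},\ z\in\mathbb R^m,\tag{3}$$
with $(S,D)$ controllable. Replacing $z$ by $z-Ky$ assigns the spectrum of $S$.

**Definition 3 (Backstepping form).** A barrier for (3) has backstepping form if
$$h=H(\theta,y)-|\psi(\theta,y,z)|^2,$$
where $H,\psi$ are smooth and each $\psi(\theta,y,\cdot)$ is a diffeomorphism of $\mathbb R^m$.

The barriers of [17] correspond to $\psi$ proportional to $z-k(y)$.

## III. Main results

We first show that a clock always suffices. We then prove the obstruction (Theorem 1) and the converse theorem without a clock (Theorem 2).

### A. Certificates with a clock

The first lemma imposes the boundary condition by patching, in the spirit of [9].

**Lemma 1.** Let $P\subset\Theta$ be a closed box. Let $\kappa(\theta,t,x)$ be smooth and periodic in $t$. Suppose that, for $\theta\in P$, the closed loop satisfies (2) and $\dot h>0$ on $\{h=0\}$. Then there are $c>0$ and a smooth $W(\theta,t,x)$, with the same period, that satisfies conditions 2 and 3 of Definition 1 and
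$$c|x|^2\le W\le c^{-1}|x|^2,\qquad\dot W\le-c|x|^2\quad\text{on }\mathcal C_\theta.\tag{4}$$
If $\kappa$ does not depend on $t$, then $W$ is a scheduled CLBF on $P$.

*Proof.* Let $U(\theta,t,x)$ be the integral of the squared norm of the solution through $(t,x)$ over $[t,t+T_0]$. For large $T_0$, (2) gives $\dot U\le-|x|^2/2$, and $U$ is comparable to $|x|^2$.

Choose $a>0$ such that $\dot h>0$ on $\{0\le h\le3a\}$. Take a smooth $\vartheta$ with $\vartheta(0)=1$, $\vartheta'<0$ on $(-\infty,3a)$ and $\vartheta=0$ on $[3a,\infty)$. Take a smooth $\chi\ge0$ that equals $0$ on $(-\infty,a]$ and $1$ on $[2a,\infty)$. Put
$$W=\vartheta(h)+\delta\chi(h)U.$$
On $\{h\ge2a\}$ we have $\dot W\le-\delta|x|^2/2$. On the compact set $\{0\le h\le2a\}$, the negative term $\vartheta'(h)\dot h$ dominates when $\delta$ is small. Requiring also $\vartheta(a)+\delta\max(\chi U)<1$ gives conditions 2 and 3. The decrease extends to a neighborhood of $\mathcal C_\theta$ by continuity. ∎

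**Proposition 1.** Under Assumption 1 there are $\nu>0$ and smooth $t$-periodic functions $\kappa(\theta,t,x)$, $W(\theta,t,x)$ with the following property. For every $C^1$ curve $\theta(t)$ with $|\dot\theta|\le\nu$, the function $W(\theta(t),t,x)$ satisfies conditions 2 and 3 for $\mathcal C_{\theta(t)}$, and satisfies (4) along solutions under $u=\kappa(\theta(t),t,x)$. Solutions starting in the moving safe set therefore remain in it and converge exponentially.

*Proof.* We use a smoothed dwell-time argument [18]. By Remark 1 there are a smooth partition of unity $\chi_1,\dots,\chi_J$ on $\Theta$ and feedbacks $\kappa_j$ that are safe stabilizers for all $\theta\in\operatorname{supp}\chi_j$. Choose common constants in (2), and $L$ with $|f+g\kappa_j|\le L|x|$ on the safe sets.

Let $\varrho$ be the $T$-periodization of a mollifier supported in $[-\frac12,\frac12]$. With $s_j=\chi_1+\dots+\chi_j$, set
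$$\omega_j(\theta,t)=\int_{Ts_{j-1}(\theta)}^{Ts_j(\theta)}\varrho(t-s)\,ds,\qquad\kappa=\sum_j\omega_j\kappa_j.$$
The weights sum to one, and $\omega_j=0$ when $\chi_j=0$. Hence $\dot h>0$ on $\{h=0\}$.

In each period, one weight equals $1$ outside at most $J$ intervals of length one. Over a period, $|x|$ is therefore multiplied by at most $M^{J+1}e^{LJ-\lambda(T-J)}$. This is below $\frac12$ for large $T$, so Lemma 1 applies.

Since $W$ and $\nabla W$ vanish at $x=0$ for every $\theta$, we have $|\partial_\theta W|=O(|x|^2)$. Thus (4) persists, with $c/2$ in place of $c$, when $|\dot\theta|$ is small. ∎

### B. Obstructions to scheduling

**Lemma 2.** Let $h$ have backstepping form. On a closed box of parameters, let $v(\theta,y)$ be a scheduled safe stabilizer of $\{H\ge0\}$ for $\dot y=Sy+Dv$. Suppose that $\psi_v:=\psi(\theta,y,v)$ vanishes near $\{H=0\}$ and satisfies $|\psi_v|^2<H$ on $\{H>0\}$. Then (3) has a scheduled safe stabilizer on that box.

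*Proof.* Since $\partial_z\psi$ is invertible, we can define $u$ by
$$\tfrac{d}{dt}(\psi-\psi_v)=-\Gamma(\psi-\psi_v).$$
Then $\dot h=\dot H-2\psi\cdot\dot\psi_v+2\Gamma\,\psi\cdot(\psi-\psi_v)$. On $\{h=0\}$ the coefficient of $\Gamma$ is positive where $H>0$. Where $H=0$ we have $z=v$ and $\dot h=\dot H>0$. By compactness, $\dot h>0$ on $\{h=0\}$ for large $\Gamma$.

Every $\omega$-limit set is then a compact invariant subset of $\{z=v\}$, so it equals $\{0\}$. In the coordinates $(y,\psi-\psi_v)$ the linearization is block triangular and Hurwitz. ∎

**Lemma 3.** Let $Q=[0,1]^p$ and let $K$ be a compact convex neighborhood of $0$ in $\mathbb R^q$. Let $(G,Z):Q\times K\to\mathbb R^p\times\mathbb R^q$ be continuous. Suppose that $G\ne0$ on $\partial Q\times K$ and that $G(\cdot,0)$ has nonzero Brouwer degree. Suppose also that $Z(a,w)$ is never a positive multiple of $w$ for $w\in\partial K$. Then $(G,Z)$ has a zero.

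*Proof.* Otherwise the homotopy $\big(G(a,(1-s)w),\,(1-s)Z(a,w)-sw\big)$ has no boundary zero. It ends at a product map of nonzero degree, a contradiction. ∎

A *crossing* is a continuous path $\theta(\mu)$, $0\le\mu\le1$, with $\theta_i(0)=-1$ and $\theta_i(1)=1$ for some $i$. A *safe controller along the crossing* consists of continuous laws
$$u=u(\mu,x,\xi),\qquad\dot\xi=\Xi(\mu,x,\xi),$$
defined for $x\in\mathcal C_{\theta(\mu)}\setminus\{0\}$ and $|\xi|\le1$. They must satisfy $\dot h\ge0$ when $h=0$, and $\xi\cdot\dot\xi\le0$ when $|\xi|=1$. The memory $\xi$ may have any finite dimension or be absent.

**Theorem 1.** Suppose that (1) has controllable linearization, that $\operatorname{rank}g(0)=m$, and that either $2\le m<n$, or $m=1$ and $n\ge4$. For every $d\ge1$ there is a family satisfying Assumption 1, with every $\mathcal C_\theta$ diffeomorphic to a closed ball, such that:

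- **(a)** Every safe controller along any crossing has, for some fixed $\mu$, an equilibrium or periodic orbit on which $x\in\mathcal C_{\theta(\mu)}\setminus\{0\}$.
- **(b)** $\Theta$ cannot be covered by $d$ relatively open sets that each carry a scheduled CLBF.
- **(c)** The safe stabilizers of $\mathcal C_0$ form at least $2^d$ path components, in the topology of uniform convergence on $\mathcal C_0$.

If the plant is linear, $h$ can be taken in backstepping form.

*Proof.* For $\sigma\in\{\pm1\}^d$ let $\Theta_\sigma=\{\theta:\sigma_i\theta_i\ge0\text{ for all }i\}$. We construct a family that has a scheduled safe stabilizer $\kappa_\sigma$ on each $\Theta_\sigma$ and satisfies (a). Steps 1 and 2 treat the linear plant (3). Fix a smooth convex function $\varpi$ that vanishes on $(-\infty,1]$ and has positive derivative on $(1,\infty)$.

**Step 1: the case $2\le m<n$.** Make $S$ Hurwitz, and order the inputs so that $De_1\ne0$. Let $Y(z)=-S^{-1}Dz$. The points $Y(ie_1)$, $i=1,\dots,d$, are distinct and nonzero. Choose smooth functions $b_i$, equal to $1$ near these points, with disjoint compact supports avoiding $0$. Let $p$ be a quadratic Lyapunov function for $S$, scaled so that $p<1$ on these supports. Let $\gamma$ be smooth and supported in $[-\frac14,\frac14]$, with $\gamma(0)=1$. For small $\eta\in(0,1)$ define
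$$k(\theta,y,s)=\sum_i2i\,b_i(y)\gamma(s-2\theta_i),\qquad H=1-\varpi(p),$$
$$\psi=\eta^{-1}\big(z_1-k(\theta,y,z_2/\eta),\,z_2,\dots,z_m\big).$$
In the coordinates $(y,\psi)$ each safe set is a smooth convex body, hence a ball.

*Stabilizers.* Choose a smooth $s_\sigma(y)$, compactly supported in $\{0<p<1\}$, with $|s_\sigma|\le\frac12$ and $s_\sigma=-\sigma_i/2$ on $\operatorname{supp}b_i$. For $\theta\in\Theta_\sigma$ we have $k(\theta,y,s_\sigma(y))=0$. Thus $v=\eta s_\sigma e_2$ gives $\psi_v=s_\sigma e_2$. For small $\eta$, $p$ remains a strict Lyapunov function for $\dot y=Sy+Dv$. Lemma 2 provides $\kappa_\sigma$.

*Obstruction.* Take a safe controller along a crossing in direction $i$. Let $K=\{(\zeta,\xi):|\zeta|\le1,\ |\xi|\le1\}$, with $\zeta\in\mathbb R^m$. To $(\mu,\zeta)$ associate the state determined by
$$y=Y(i,\eta\zeta_2,\dots,\eta\zeta_m),\qquad\psi(\theta(\mu),y,z)=\zeta.$$
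For small $\eta$ we have $b_i=H=1$ near this $y$. Let $Z=(\dot\psi,\dot\xi)$ at this state. Here $\dot h=-2\psi\cdot\dot\psi$, so the safety conditions give the hypothesis on $Z$ in Lemma 3. Put
$$G=2i\,\gamma\big(\max\{\zeta_2-2\theta_i(\mu),0\}\big)+\eta\zeta_1-i.$$
Then $G<0$ at $\mu=0$ and $G>0$ at $\mu=1$, so $(G,Z)$ has a zero.

At that zero $\zeta_2>2\theta_i(\mu)$, since otherwise $G>0$. Hence $G=z_1-i$, so $z_1=i$ and $\dot y=0$. Now $\dot\psi=0$ forces $u=0$. We have found an equilibrium with $x\neq0$.

**Step 2: the case $m=1$, $n\ge4$.** Assign the spectrum of $S$ and pass to modal coordinates $y=(y_1,y_2,s,e)$, with $e\in\mathbb R^{n-4}$, such that
$$\dot y_1=-y_2+z,\quad\dot y_2=y_1,\quad\dot s=z,\quad\dot e_j=-je_j+z.$$
Write $(y_1,y_2)=r(\cos\varphi,\sin\varphi)$ and $q=(r,s)$. Then
$$\dot q=z\,(\cos\varphi,1),\qquad\dot\varphi=1-z\sin\varphi/r.\tag{5}$$
For a vector field $X=(X_r,X_s)$ on the half-plane $r>0$, put
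$$[X]=2X_r\cos\varphi+X_s.$$
The $\varphi$-average of $[X](\cos\varphi,1)$ is $X$. Wherever $X=-q$, we have $[X]=-2y_1-s$.

*The family.* Choose disjoint closed discs $\Delta_1,\dots,\Delta_d$ in the half-plane, with centers $c_i$. Inside each choose a concentric closed annulus $A_i$. Let $T_i$ be the full twist of $A_i$:
$$T_i(c_i+w)=c_i+\operatorname{Rot}_{\alpha(|w|)}w,$$
where $\alpha$ increases smoothly from $0$ to $2\pi$ across $A_i$ and is constant on either side. Thus $T_i$ is the identity off $A_i$. Let $T_\sigma$ be the composition of those $T_i$ with $\sigma_i=1$, and let $Y_\sigma$ be the push-forward of $-q$ by $T_\sigma$.

Take smooth $\chi_i$ with values in $[0,1]$, equal to $1$ on $A_i$ and supported in $\operatorname{Int}\Delta_i\setminus\{c_i\}$. Take a smooth $b:[-1,1]\to[0,1]$ that vanishes near $0$ and has $b(\pm1)=1$. Set
$$\ell_\theta=1-\sum_i(1-b(\theta_i))\chi_i,\qquad X_\theta=\ell_\theta Y_\sigma\quad(\theta\in\Theta_\sigma).$$
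The sign $\sigma_i$ affects $Y_\sigma$ only on $A_i$, where $\ell_\theta=b(\theta_i)$. Hence $X_\theta$ is well defined and smooth on all of $\Theta$.

We will choose small constants $\eta,\delta,\varepsilon\in(0,1)$, in that order. Under $z=-\varepsilon(2y_1+s)$, the function $2r^2+s^2$ has derivative $-2\varepsilon(2y_1+s)^2$. By LaSalle's principle the linear $(y_1,y_2,s)$-system is Hurwitz. Let $p$ be a quadratic Lyapunov function for it, scaled so that $p<1$ whenever $q$ is within distance one of the discs. Define
$$\psi=\frac{z-\varepsilon[X_\theta]}{\varepsilon\eta},\qquad H=1-\varpi(p)-\varpi(|e|^2/R).$$
Here $R\ge2$ is so large that $|e|$ strictly decreases whenever $|e|^2\ge R/2$, $\varpi(p)\le1$ and $|\psi|\le1$. Then $\dot H>0$ where $H=\psi=0$. Each safe set is again a ball.

*Stabilizers.* Choose $\delta$ with $\delta|[Y_\sigma]|<\eta$ over the discs. Let $\omega(e)\in[0,1]$ be smooth, equal to $1$ for $|e|^2\le R/2$ and to $0$ for $|e|^2\ge R$. On $\Theta_\sigma$ put
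$$v=\varepsilon\big[(\ell_\theta+\delta\omega(1-\ell_\theta))Y_\sigma\big].$$
Then $|\psi_v|<1$, and $\psi_v\neq0$ only where $H=1$. Under $z=v$, every solution in $\{H\ge0\}$ eventually has $\omega=1$.

To prove convergence from then on, let $U=|T_\sigma^{-1}q|^2$. We have $\dot U=\varepsilon a$, where $a$ is independent of $\varepsilon$ and has $\varphi$-average $\bar a\le-2\delta U$. The function
$$a_1(q,\varphi)=\frac1{2\pi}\int_0^{2\pi}t\,a(q,\varphi+t)\,dt$$
satisfies $\partial_\varphi a_1=a-\bar a$. The functions $U,a,a_1$ are smooth in $(y_1,y_2,s)$ and agree with quadratic forms off the discs. For small $\varepsilon$, the function $U-\varepsilon a_1$ is therefore comparable to $|q|^2$, and
$$\tfrac d{dt}(U-\varepsilon a_1)=\varepsilon\bar a+O(\varepsilon^2|q|^2)\le-\varepsilon\delta U.$$
So $q$, and then $e$, decay exponentially. Lemma 2 provides $\kappa_\sigma$.

*Obstruction.* Take a safe controller along a crossing in direction $i$. Let $q_0(\tau)$, $0\le\tau\le1$, be a radius of $\Delta_i$. We claim that
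$$(\mu,\tau)\mapsto X_{\theta(\mu)}(q_0(\tau))\tag{6}$$
has degree $\pm1$ on the unit square.

On the sides $\mu=0$, $\tau=0$ and $\tau=1$, the map equals $-q_0(\tau)$. On the side $\mu=1$ it equals $DT_i$ applied to $-T_i^{-1}q_0(\tau)$. Both $-q_0$ and $-T_i^{-1}q_0$ stay in the convex set $-\Delta_i$, which misses $0$. The matrix $DT_i$ is a rotation by $\alpha$ times a shear, and the shear is trivial at both ends. As $\alpha$ makes one full turn, the claim follows. The boundary values of (6) do not depend on the crossing.

Assume first that the controller is smooth in $(x,\xi)$ and satisfies the safety inequalities strictly. Start at $\varphi=0$ and $q=q_0(\tau)$, with
$$w=(\psi,e,\xi)\in K:=\{|\psi|\le1,\ |e|\le1,\ |\xi|\le1\}.$$
Near the discs, safety gives $|z-\varepsilon[X_\theta]|\le\varepsilon\eta$, so $z=O(\varepsilon)$. For small $\varepsilon$, $w$ therefore stays in $K$. By (5), $\varphi$ reaches $2\pi$ at time $2\pi+O(\varepsilon)$, and the displacement of $q$ at that time is
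$$G=2\pi\varepsilon X_{\theta(\mu)}(q_0(\tau))+O(\varepsilon\eta+\varepsilon^2).\tag{7}$$
The implied constants are independent of the controller and of $\eta,\varepsilon$. For small $\eta$ and $\varepsilon$, $G$ is nonzero over the boundary of the square and has the degree of (6).

Let $Z$ be the displacement of $w$. Since $w+Z\in K$, Lemma 3 applies. A zero of $(G,Z)$ is a periodic orbit on which $r$ is bounded away from $0$.

For a continuous controller, add small positive multiples of $-\psi$ to $u$ and of $-\xi$ to $\dot\xi$. This makes the safety inequalities strict in the compact region just used. Then approximate uniformly there by smooth laws. The resulting orbits have periods in $[\pi,3\pi]$. By the Arzelà–Ascoli theorem, a subsequence converges to a periodic orbit of the original controller.

**Step 3: nonlinear plants.** A linear change of state and a local change of input give
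$$\dot y=Sy+Dz+f_1(x)+g_1(x)u,\qquad\dot z=u,$$
with $f_1=O(|x|^2)$ and $g_1=O(|x|)$. If $m=1$, we first straighten $g$ by the flow-box theorem, so that $g_1=0$. Rescaling $x$ and $u$ makes $f_1,g_1$ arbitrarily $C^1$-small on a ball containing the family built above.

Each $\kappa_\sigma$ remains a scheduled safe stabilizer, because the derivative of its certificate from Lemma 1 changes by an arbitrarily small multiple of $|x|^2$.

In Step 2, the estimates acquire arbitrarily small errors that do not depend on $u$. In Step 1, define $Y(z)$ by the implicit equation $SY+Dz+f_1(Y,z)=0$. At a zero of $G$ we then have $\dot y=g_1u$ and $\dot\psi=(\partial_z\psi+\partial_y\psi\,g_1)u$. The matrix is invertible, so $\dot\psi=0$ again gives an equilibrium. Thus (a) persists. Finally, undo the changes of coordinates and extend $h$ by negative values.

**Step 4: proof of (b) and (c).** If $d$ relatively open sets cover $\Theta$, one of them contains a crossing. This is the $d$-dimensional Hex theorem [19], applied to a sufficiently fine grid.

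Suppose that this set carries a scheduled CLBF $W$. Sontag's formula [3] gives a feedback that is continuous in $(\theta,x)$ for $x\ne0$ and makes $\dot W<0$. On $\partial\mathcal C_\theta$, $\nabla W$ is a negative multiple of $\nabla h$, so the feedback is safe. It has no equilibrium or periodic orbit with $x\ne0$, contradicting (a).

For (c), let $\sigma\ne\sigma'$, say with $\sigma_i=-1$ and $\sigma_i'=1$. Suppose a path of safe stabilizers of $\mathcal C_0$ joins $\kappa_\sigma(0,\cdot)$ to $\kappa_{\sigma'}(0,\cdot)$. Move $\theta$ from $\sigma$ to $0$ using $\kappa_\sigma$, follow that path, and move on to $\sigma'$ using $\kappa_{\sigma'}$. This contradicts (a). ∎

**Example 1.** Take $\dot x_1=x_2$, $\dot x_2=u_1$, $\dot x_3=u_2$, and
$$h=1-x_1^2-x_3^2-1024(x_2+x_1b)^2,\qquad b=(x_1-\tfrac12)^2+(x_3-2\theta)^2-\tfrac1{16}.$$
Here $H=1-x_1^2$ and $\psi=(32(x_2+x_1b),x_3)$. Choose a smooth $s(x_1)$ supported in $[\frac18,\frac45]$, with $|s|\le\frac12$ and $|s-2\theta|\ge\frac12$ on $[\frac14,\frac34]$. Then $b>0$ along $x_3=s(x_1)$. Lemma 2, with virtual controls $x_3=s$ and $x_2=-x_1b$, verifies Assumption 1.

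For $|\zeta|^2\le\frac34$, put $x=(\frac12,0,\zeta_2)$ and $\theta=\frac12\zeta_2-\frac18\sqrt{1+\zeta_1}$. Then $\psi=\zeta$ and $\dot x_1=0$. Under any safe feedback continuous in $(\theta,x)$, the field $\zeta\mapsto\dot\psi$ never points out of this disc. It therefore vanishes somewhere, which gives an equilibrium with $x_1=\frac12$.

### C. Construction of a scheduled CLBF

The low-order cases rest on two lemmas about the double integrator
$$\dot y_1=y_2,\qquad\dot y_2=v.\tag{8}$$
Their proofs, given in the Appendix, use the comparison idea behind rotated vector fields [20].

**Lemma 4.** Consider a family of safe sets $E_\theta$ for (8). Let $\mathcal I\subset\Theta\times\mathbb R^2\times\mathbb R$ be relatively open, with fibers over $(\theta,y)$ that are intervals. Suppose each $E_\theta$ has a safe stabilizer whose graph over $E_\theta$ lies in $\mathcal I$. Then there is a scheduled safe stabilizer with the same property.

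**Lemma 5.** For the plant $\dot y_1=y_2$, $\dot y_2=z$, $\dot z=u$, let $h$ have backstepping form and satisfy Assumption 1. There is $a>0$ such that:

- **(i)** $\nabla H\cdot(y_2,z)>0$ whenever $h\ge0$ and $H\le2a$;
- **(ii)** each set $\{H(\theta,\cdot)\ge a\}$ has a safe stabilizer $v$ for (8) with $h(\theta,y,v(y))>0$ on that set.

**Theorem 2.** Under Assumption 1, a scheduled CLBF exists on all of $\Theta$ in each of these cases:

- **(a)** $\operatorname{rank}g(x)=n$ on the safe sets;
- **(b)** the plant is linear and controllable, with $n=2$ and $m=1$;
- **(c)** the plant is linear and controllable, with $n=3$ and $m=1$, and $h$ has backstepping form.

In cases (b) and (c), it can be chosen smooth and satisfying (4) under a scheduled safe stabilizer.

*Proof.* (a) We apply the hitting-time idea of [8] to the periodic closed loop of Proposition 1, with $\theta$ frozen. Start at $x\in\mathcal C_\theta\setminus\{0\}$ at time $0$. By (2), the backward solution cannot stay in $\mathcal C_\theta$ forever. Let $t_*(\theta,x)\le0$ be the time at which it meets the boundary.

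The boundary is met transversally. Hence $t_*$ is smooth and extends just outside $\mathcal C_\theta$ with positive values. Differentiating the identity $h(\theta,x(t_*))=0$ shows that $\nabla t_*\ne0$, because the flow has invertible derivative.

Let $L$ bound the $(\theta,x)$-Jacobian of the closed-loop field on the safe sets. Gronwall's inequality gives
$$|\nabla_{(\theta,x)}t_*|=O(e^{L|t_*|}),$$
and it shows that $t_*\to-\infty$ uniformly as $x\to0$. Therefore $W=e^{(L+1)t_*}$, extended by $0$ at $x=0$, is $C^1$ in $(\theta,x)$. It is positive definite and satisfies conditions 2 and 3. Its state gradient is nonzero for $x\ne0$, which is condition 1 under full actuation.

(b) The plant is equivalent to (8). Apply Lemma 4 with no constraint on $v$, and then Lemma 1.

(c) The plant is equivalent to that of Lemma 5. Apply Lemma 4 with barrier $H-a$ and $\mathcal I=\{h>0\}$ to obtain a scheduled $v$. Define $k(\theta,y)$ by $\psi(\theta,y,k)=0$. Replace $v$ by $k+\chi(H)(v-k)$, where $\chi\in[0,1]$ is smooth and equals $0$ for $H\le3a/2$ and $1$ for $H\ge2a$.

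The $z$-slices of $\{h>0\}$ are intervals, so the new $v$ has $|\psi_v|^2<H$ on $\{H>0\}$. By Lemma 5(i), all solutions from $\{H\ge0\}$ enter $\{H\ge2a\}$ and stay there. In that set $v$ is unchanged. Lemmas 2 and 1 finish the proof. ∎

**Corollary 1.** Under Assumption 1, $\Theta$ can always be covered by $d+1$ relatively open sets carrying scheduled CLBFs. For a controllable linear plant with $m$ independent inputs, the worst-case number of sets over all backstepping barriers satisfying Assumption 1 is
$$\begin{cases}1,&\text{if }m=n,\text{ or if }m=1\text{ and }n\le3,\\ d+1,&\text{otherwise.}\end{cases}$$

*Proof.* By Remark 1 and Lemma 1, every sufficiently small subset of $\Theta$ carries a scheduled CLBF. Take a fine triangulation of $\Theta$. In its barycentric subdivision, the open stars of the barycenters of the $j$-simplices are pairwise disjoint. Their unions, for $j=0,\dots,d$, form the required cover. The rest follows from Theorems 1 and 2. ∎

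## IV. Conclusion

Exact certificates for frozen safe sets need not fit together continuously. For controllable linear plants and backstepping barriers, they always do precisely when the plant is fully actuated or has one input and order at most three. In every other pair of dimensions, any plant with controllable linearization has $d$-parameter families that need $d+1$ pieces. Slowly varying constraints can nevertheless always be certified under Assumption 1 if explicit time dependence is allowed.

The obstruction concerns convergence from every safe initial state, and it does not exclude convergence from almost every state. One linear case remains open: the triple integrator with barriers that are not in backstepping form.

## Appendix: Proofs of Lemmas 4 and 5

Call $\{y_2=0\}$ the *axis*. Fix a smooth $\beta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$.

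We use two facts about (8). In both, $v$ is Lipschitz, the field points strictly into a compact contractible smooth domain $E$, and the origin is the only equilibrium in $E$. Any set with a safe stabilizer is contractible.

**(F1)** Let $\bar v$ be smooth, with $\bar v(0)=0$ and both partial derivatives negative at $0$. Suppose $v=\bar v$ near the axis and $y_2v\le y_2\bar v$. Near the origin, the energy
$$\tfrac12y_2^2-\int_0^{y_1}\bar v(s,0)\,ds$$
is positive definite and has derivative at most $-cy_2^2$. By LaSalle's principle, a disc $|y|\le\delta$ is attracted to the origin. The radius depends only on $\bar v$ and $E$, uniformly over compact families. By the Poincaré–Bendixson theorem, all of $E$ is attracted unless there is a closed orbit.

**(F2)** A closed orbit in $E$ bounds an open region $\Omega_0\subset E$ containing the origin. The orbit moves to the right at its highest point, so it runs clockwise. Its outer normal is thus a positive multiple of $(-v,y_2)$, which points upward above the axis and downward below it. Consequently $\Omega_0$ is the region between two graphs $g_-(y_1)<0<g_+(y_1)$, which meet on the axis at their ends.

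*Proof of Lemma 4.* Cover $\Theta$ by the relative interiors of finitely many closed boxes $P_j$, on each of which one feedback $v_j$ is a safe stabilizer with graph in $\mathcal I$. Call $v_j$ *valid* at $\theta$ if $\theta\in P_j$. Let $W_j$ be its certificate from Lemma 1.

Choose smooth $\omega_j:\Theta\to[0,1]$, supported in $P_j$, with $\max_j\omega_j\equiv1$. Put $\bar v=\sum\omega_jv_j/\sum\omega_j$. Let $v_-$ and $v_+$ be the minimum and maximum of $\bar v$ and the functions $\bar v+\omega_j(v_j-\bar v)$. Define
$$v=\bar v+\beta(y_2/\varepsilon)(v_--\bar v)+\beta(-y_2/\varepsilon)(v_+-\bar v).$$
At each point $v$ is a convex combination of valid feedbacks. It therefore points strictly inward and respects $\mathcal I$.

No valid feedback vanishes on the axis in $E_\theta\setminus\{0\}$. Each component of this part of the axis contains a point of $\partial E_\theta$, where inwardness fixes the sign of the feedback. So all valid feedbacks have the same sign there, and $v$ creates no new equilibrium. The Hurwitz condition says that both partial derivatives of $v_j$ are negative at $0$. The same then holds for $\bar v$, and (F1) gives a radius $\delta$ independent of $\theta$ and $\varepsilon$.

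By the agreement of signs, for all valid $v_i,v_j$,
$$\nabla W_j\cdot(y_2,v_i)<0\tag{9}$$
on the axis in $E_\theta\setminus\{0\}$. By compactness we can fix $\varepsilon$ so that (9) holds in $E_\theta$ whenever $|y|\ge\delta$ and $|y_2|\le\varepsilon$.

Suppose there is a closed orbit at some $\theta$, and choose $j$ with $\omega_j(\theta)=1$. Minimize $W_j$ over $E_\theta\setminus\Omega_0$. The minimum is below $1$, and $W_j$ has no critical point except $0$. So the minimizer lies on the orbit, and there $\nabla W_j=\lambda(-v,y_2)$ with $\lambda>0$. In particular $\nabla W_j\cdot(y_2,v)=0$.

If $|y_2|\le\varepsilon$, this contradicts (9). If $|y_2|\ge\varepsilon$, then $y_2v\le y_2v_j$, and
$$0>\nabla W_j\cdot(y_2,v_j)=\lambda y_2(v_j-v)\ge0,$$
again a contradiction. Thus $v$ attracts all of $E_\theta$.

The function $v$ is Lipschitz, and it is smooth near the axis. By compactness, all solutions reach a small attracted neighborhood of $0$ in a uniform time. A sufficiently close smooth approximation, unchanged near the axis, is therefore the required stabilizer. ∎

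*Proof of Lemma 5.* Where $h\ge0$ and $H=0$, we have $\psi=0$, so $\dot h=\nabla H\cdot(y_2,z)$ for every input. This is positive by Assumption 1, and compactness gives (i). Note that (i) forces $H(\theta,0)>2a$.

For (ii), fix $\theta$ and let $W$ be the CLBF from Lemma 1. Put $E=\{H\ge a\}$. The set $\mathcal C_\theta$ retracts onto a copy of $\{H\ge0\}$, which by (i) retracts onto $E$. So $E$ is contractible. Write the $z$-slice of $\mathcal C_\theta$ over $y$ as $[z_-(y),z_+(y)]$. Its endpoints are smooth near $E$, and by (i) every selection from the slices points strictly into $E$.

*Removing equilibria.* Let $J$ be a component of the axis in $\{H\ge0\}\setminus\{0\}$. We claim that either every slice over $J$ contains a positive number, or every slice contains a negative number.

Otherwise some slice lies in $\{z\le0\}$ and some slice lies in $\{z\ge0\}$. Also $\partial_zW\le0$ at the bottom of each slice and $\partial_zW\ge0$ at the top. Apply the Poincaré–Miranda theorem to $(z,\partial_zW)$ between the two slices. It gives a nonzero state with $y_2=z=\partial_zW=0$, which violates condition 1 of Definition 1.

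A partition of unity now gives a continuous selection on $E$ with these signs on the axis. Near $0$ we can take it equal to $\sigma_\pm|y_1|$ for $\pm y_1\ge0$, where $\sigma_\pm$ are the signs on the two sides of the origin. Its only equilibrium has index $(\sigma_--\sigma_+)/2$. By the Poincaré–Hopf theorem this index is $1$, so $\sigma_\pm=\mp1$.

We can therefore choose a smooth $v_0$ with $z_-<v_0<z_+$ on $E$, nonzero on the axis away from $0$, and equal to $-y_1-y_2$ near $0$.

*Removing closed orbits.* Use nearly maximal damping:
$$v_\varepsilon=v_0+(1-\varepsilon)\big[\beta(y_2/\varepsilon)(z_--v_0)+\beta(-y_2/\varepsilon)(z_+-v_0)\big].$$
This lies strictly inside the slices. By (F1) it attracts a disc $|y|\le\delta$ independent of $\varepsilon$, and it remains to exclude closed orbits.

Suppose there is one, with $\varepsilon<\delta/2$, and use the notation of (F2). Let $l$ be the largest negative $y_1$ with $g_+(y_1)=\varepsilon$. Let $r$ be the smallest positive $y_1$ with $g_-(y_1)=-\varepsilon$. The region $\Omega=\Omega_0\cap\{l<y_1<r\}$ contains the disc $|y|\le\delta/2$. We claim that, at each smooth point of $\partial\Omega$ with unit outer normal $\mathbf n$,
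$$\mathbf n\cdot(y_2,z)\ge-C\varepsilon\qquad\text{for all }z\in[z_-,z_+],\tag{10}$$
with $C$ independent of $\varepsilon$.

On the two vertical sides this follows from the choice of $l$ and $r$. On the orbit, the left side of (10) equals
$$\frac{y_2(z-v_\varepsilon)}{|(y_2,v_\varepsilon)|}.$$
If $|y_2|\ge\varepsilon$, the bound follows from the definition of $v_\varepsilon$. If $0<y_2<\varepsilon$, then $y_1>\delta/2$ by the choice of $l$. The segment from $0$ to $(y_1,0)$ lies in $E$, so $v_0(y_1,0)$ is negative and bounded away from zero. Hence $v_\varepsilon\le v_0\le-c'<0$ for small $\varepsilon$, and the quotient is $O(\varepsilon)$. The case $-\varepsilon<y_2<0$ is symmetric. This proves (10).

Now minimize $W$ over $\{(y,z)\in\mathcal C_\theta:y\notin\Omega\}$. The minimum is below $1$, so it is attained in the interior of $\mathcal C_\theta$. Since $\nabla W\ne0$ there, the minimizer has $y\in\partial\Omega$, $\partial_zW=0$ and $\nabla_yW\ne0$.

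The corners of $\Omega$ have angles below $\pi$, so a minimum over a corner would force $\nabla_yW=0$. Thus $y$ is a smooth boundary point, and $\nabla_yW=\lambda\mathbf n$ with $0<\lambda\le\max|\nabla W|$. By (4) and (10),
$$-C\varepsilon\max|\nabla W|\le\nabla_yW\cdot(y_2,z)\le-c\delta^2/4.$$
This is impossible for small $\varepsilon$. Hence $v_\varepsilon$ has no closed orbit and satisfies (ii). ∎
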